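# Reaching Goals with Features: Settling the Regret and Sample Complexity of the Linear Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stochastic Shortest Path (SSP) problems whose costs and transitions are linear in $d$ known features. We give a polynomial-time algorithm with regret $\tilde O(dB_\star\sqrt K+d^4B_\star)$ over $K$ episodes, where $B_\star$ is the unknown maximum cost of the optimal policy. The leading term is minimax optimal, and the hitting time enters only through logarithms. To our knowledge, the best earlier bounds were $\tilde O(\sqrt{d^3B_\star^2T_\star K})$ in polynomial time, with $T_\star$ the optimal hitting time, and $\tilde O(d^{3.5}B_\star\sqrt K)$ with unlimited computation.

We also show that, for small $\epsilon$, identifying an $\epsilon$-optimal policy takes $\tilde\Theta(Td^2B_\star^2/\epsilon^2)$ samples, where $T$ is the available bound on $T_\star$. The lower bound holds with a generative model. The upper bound needs only trajectories and a possibly loose bound on $B_\star$. It avoids the known exponential lower bound by returning a policy that, on a rare event, leaves its stationary rule and learns its way to the goal.

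## 1 Introduction

In the SSP problem an agent must reach a goal state at minimum expected total cost. Episodes have no fixed length, and a poor policy may never arrive. For tabular instances with $S$ states and $A$ actions, the main rates are known. The minimax regret is $\tilde\Theta(B_\star\sqrt{SAK})$ (Cohen et al., 2021; Tarbouriech et al., 2021). Chen, Tirinzoni, Pirotta and Lazaric (2023) showed that the sample complexity with a generative model is $\tilde\Theta(TB_\star^2SA/\epsilon^2)$. For *best-policy identification* (BPI) from trajectories they proved an exponential lower bound, and obtained a polynomial upper bound by assuming an action that jumps to the goal.

Navigation and manipulation tasks have too many states for these bounds to be useful. The basic model for such tasks is the linear SSP, and there the picture is incomplete (see Table 1 and Appendix A). Existing efficient algorithms pay polynomially for the hitting time, which can be arbitrarily larger than $B_\star$. Even the inefficient ones miss the lower bound.

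*Question 1: Can a polynomial-time algorithm attain the minimax regret in linear SSP?*

We answer affirmatively, with a form of least-squares value iteration that estimates no variances. Its main new ingredient is a bonus whose size follows a binary counter. This makes the value estimates increase monotonically while keeping a short description, so that value iteration can run to convergence on a single data set.

*Question 2: How many samples does BPI need when the state space is large and no action jumps to the goal?*

We prove matching upper and lower bounds on the leading term. As a special case, tabular BPI has polynomial sample complexity once the returned policy may use memory.

| Regret | Leading term | Polynomial time |
|---|---|---|
| Vial et al. (2022) | $K^{5/6}\,\mathrm{poly}(d,B_\star,1/c_{\min})$ | yes |
| Vial et al. (2022) | $\sqrt{d^3B_\star^3K/c_{\min}}$ | needs an oracle |
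| Chen et al. (2022) | $\sqrt{d^3B_\star^2T_\star K}$ | yes |
| Chen et al. (2022) | $d^{3.5}B_\star\sqrt K$ | no |
| **Theorem 4** | $dB_\star\sqrt K$ | yes |
| Lower bound (Min et al., 2022; Theorem 1) | $dB_\star\sqrt K$ | |

| Sample complexity | Bound |
|---|---|
| **Corollary 7** (trajectories only) | $Td^2B_\star^2/\epsilon^2+Td^5\bar B/\epsilon$ |
| **Theorem 1** (lower bound, generative model) | $Td^2B_\star^2/\epsilon^2$ |

*Table 1: Logarithmic factors are omitted, and $\bar B$ is any known upper bound on $B_\star$.*

## 2 Preliminaries

An instance has a finite but arbitrarily large state space $\mathcal S$, a set of $A$ actions, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, costs $c(s,a)\in[c_{\min},1]$, and transitions $P_{s,a}$ on $\mathcal S_+=\mathcal S\cup\{g\}$. We write $Pf$ and $\mathbb V(P,f)$ for the mean and variance of $f$ under $P$. We use the standard linear model (Jin et al., 2020; Vial et al., 2022).

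**Assumption 1.** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, and unknown $\theta,\mu(s')\in\mathbb R^d$, such that
$$c(s,a)=\phi(s,a)^\top\theta,\qquad P_{s,a}(s')=\phi(s,a)^\top\mu(s').$$
Moreover $\|\theta\|\le\sqrt d$ and $\|\mu f\|\le\sqrt d\|f\|_\infty$, where $\mu f=\sum_{s'\in\mathcal S_+}\mu(s')f(s')$.

Since $\phi^\top\mu\mathbf 1=1$, no feature vector is zero.

A policy may be randomized and may depend on the history. It is *proper* if it reaches $g$ almost surely from every state, and we assume that such a policy exists. Let $V^\pi$ and $T^\pi$ be the expected cost and hitting time of $\pi$. There is a deterministic stationary policy $\pi^\star$ that is optimal among proper policies, and its value satisfies $V^\star(s)\le c(s,a)+P_{s,a}V^\star$ (Bertsekas and Yu, 2013). Put
$$B_\star=\max\{1,\max_sV^\star(s)\},\qquad T_\star=\max_sT^{\pi^\star}(s).$$

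The learner knows $c_{\min}\ge0$ and a bound $\bar T\in[T_\star,\infty]$. We assume that
$$T:=\min\{B_\star/c_{\min},\ \bar T\}<\infty.$$
Without this, even tabular instances can be unlearnable (Chen et al., 2023).

**Learning objectives.** Each episode runs from $s_{\rm init}$ to $g$. A step reveals its cost and next state, and counts as one sample. The regret $R_K$ is the total cost of $K$ episodes minus $KV^\star(s_{\rm init})$.

An algorithm is *$(\epsilon,\delta)$-correct with sample complexity $n$* if, with probability at least $1-\delta$, it stops within $n$ samples and returns a proper $\hat\pi$ with $V^{\hat\pi}(s_{\rm init})\le V^\star(s_{\rm init})+\epsilon$.

**Other notation.** We write $\|x\|_\Gamma=\sqrt{x^\top\Gamma x}$. The symbol $\tilde O$ hides polylogarithmic factors in the problem parameters and $1/\delta$, none of which involve $|\mathcal S|$ or $A$.

## 3 Lower Bounds

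**Theorem 1.** *Let $d\ge3$, $B\ge2$ and $T_0\ge\max\{B,3\}$. Consider linear SSPs of dimension $d$ with $B_\star=\Theta(B)$ and $T=\Theta(T_0)$.*

1. *For $K\ge d^2$, every learner has $\mathbb E R_K=\Omega(dB\sqrt K)$ on some instance.*
2. *For $\epsilon\le B/18$ and $\delta\le1/4$, every $(\epsilon,\delta)$-correct algorithm has sample complexity $\Omega(T_0d^2B^2/\epsilon^2)$ on some instance, even with a generative model.*

The proof is in Appendix B. It uses the hypercube construction of Min et al. (2022), to whom the first part is essentially due. One state has $2^{d-1}$ actions, and the chance of reaching the goal grows with the agreement between the action and a hidden sign vector.

## 4 Algorithm for Regret Minimization

Fix $\eta\in[0,1]$ such that $\underline c:=\min\{1,c_{\min}+\eta\}>0$. The algorithm works with the costs $\tilde c=c+\eta$. For $V$ with $V(g)=0$, the Bellman backup is linear:
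$$\mathcal TV(s,a):=\tilde c(s,a)+P_{s,a}V=\phi(s,a)^\top w(V),\qquad w(V)=\theta+\eta\mu\mathbf 1+\mu V.$$

**Regression.** Step $\tau$ consists of a pair $(s_\tau,a_\tau)$ with feature $\phi_\tau$, cost $\tilde c_\tau$ and next state $s'_\tau\sim P_\tau$. Starting from $\Lambda_0=I$, define
$$\omega_\tau=\|\phi_\tau\|_{\Lambda_{\tau-1}^{-1}},\qquad x_\tau=\phi_\tau/\omega_\tau,\qquad \Lambda_\tau=\Lambda_{\tau-1}+x_\tau\phi_\tau^\top,$$
$$\hat w_t(V)=\Lambda_t^{-1}\sum_{\tau\le t}x_\tau\big(\tilde c_\tau+V(s'_\tau)\big).$$
These are online $\ell_1$ Lewis weights. Every $x_\tau$ has unit length in the current metric, so the error for a fixed $V$ is governed by the *total* variance of $V$ over the data. For the optimal value this total is about $B_\star^2K$, however long the episodes are.

**Planning.** The variance argument needs $V(s)\le\mathcal TV(s,a)$, which holds for increasing optimistic iterates. Least-squares backups do not preserve order. Taking the maximum with all earlier iterates restores monotonicity, but the covering number then grows with the number of backups, and hence with the hitting time.

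We instead keep logarithmically many functions, in slots. Backup $i$ overwrites slot $r_i$, where $2^{r_i}$ is the largest power of two dividing $i$. Higher slots receive smaller bonuses. A new function therefore dominates all older ones in lower slots, and overwriting those later loses nothing.

Given $B\ge1$, $K$ and $\delta$, let $L$ be the least positive integer with $2^L\ge\big(C_0dBKL/(\underline c\,\delta)\big)^6$, where $C_0$ is a large absolute constant. Set
$$\alpha=C_0B\big(\sqrt{KL}+d^3L^4\big),\qquad\beta=3L\alpha,\qquad M=4dL,\qquad N=2^{L-2}.$$

> **Algorithm 1: Phase$(B,K,\delta)$**
>
> Start at the current state with no data, $t=i=0$, and slots $0,\dots,L-1$ holding the zero function. At all times, $Q$ is the pointwise maximum of $0$ and the slots, $V(s)=\min\{B,\min_aQ(s,a)\}$, and $V(g)=0$.
>
> Repeat the following *epoch*.
>
> 1. **Plan.** Set $b(s,a)=\|\phi(s,a)\|_{\Lambda_t^{-1}}$. Repeat:
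>    - set $i\leftarrow i+1$ and $V_{\rm old}\leftarrow V$;
>    - overwrite slot $r_i$ with $q_i=\phi^\top\hat w_t(V_{\rm old})-\big(2(L-r_i)-1\big)\alpha b$;
>
>    until $\sum_{\tau\le t}|V(s'_\tau)-V_{\rm old}(s'_\tau)|\le\alpha$.
> 2. **Act.** Fix $\pi(s)\in\arg\min_aQ(s,a)$ and set $\ell=0$. While $\ell<1$, at the current state $s$:
>    - if $\min_aQ(s,a)>B$, halt with *overflow*;
>    - otherwise play $\pi(s)$, increase $t$, record the step, and add $b(s,\pi(s))$ to $\ell$;
>    - halt if the goal has now been reached $K$ times.
>
> As a safeguard, abort if $t$ reaches $N$ or $i$ reaches $2^L$.

Call a pair $(t,V)$ *accurate* if $\|\hat w_t(V)-w(V)\|_{\Lambda_t}\le\alpha$. Let $U$ be the increasing limit of the iteration $V\mapsto\min\{B,\min_a\mathcal TV(\cdot,a)\}$ started at zero, with $U(g)=0$. It is a fixed point of this map and does not depend on the data.

**Lemma 2.** *Let $Q^{(i)},V^{(i)}$ be the functions held after backup $i$. If the regressions in the first $i$ backups are accurate, then*
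$$Q^{(i)}=\max\{0,q_1,\dots,q_i\},\qquad V^{(0)}\le\dots\le V^{(i)}\le U,\qquad Q^{(i)}\le\mathcal TV^{(i)}.$$

Let $W=V^\star+\eta T^{\pi^\star}$ be the value of $\pi^\star$ under $\tilde c$. Let $\tau_k$ be the first step of the $k$-th episode of a phase, whose first episode may start anywhere.

**Proposition 3.** *A phase has at most $M$ epochs. With probability at least $1-\delta$, it does not abort, it performs at most $2t+1$ backups by time $t$, and the following hold.*

- *(a) In every epoch, the functions used for acting satisfy $\min_aQ(\cdot,a)\le W$ and $\mathcal TV\le Q+\beta b$ everywhere.*
- *(b) For an absolute constant $C_1$ and every $t$,*
$$\sum_{\tau\le t}\tilde c_\tau\le\sum_{k:\tau_k\le t}\min\{B,W(s_{\tau_k})\}+C_1\beta M.$$

**Proof sketch.** We prove accuracy and low regret together by induction. If the regressions so far were accurate, the regret so far is $\tilde O(d\alpha)$. Monotonicity then bounds the total variance of $U-V$ on all past data by $\tilde O(Bd\alpha)$.

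The noise of the fixed function $U$ is $\tilde O(B\sqrt K+\sqrt{Bd\alpha})$. Only $U-V$ needs a covering argument, and its noise is $\tilde O(\sqrt{d^2\cdot Bd\alpha})$. Our choice of $\alpha$ exceeds their sum, so the next regression is accurate too. Appendix C gives the full proof.

By (a), an overflow certifies that $B$ is too small, so $B_\star$ can be found by doubling.

**Theorem 4.** *Set $\eta=1/(K\bar T)$, which is zero if $\bar T=\infty$. Run Phase$(B,K,\delta/(2B))$ for $B=1,2,4,\dots$, doubling at each overflow, until $K$ episodes are complete. With probability at least $1-\delta$,*
$$R_K=O\big(dB_\star\sqrt K\,\bar L^{5/2}+d^4B_\star\bar L^6\big),\qquad \bar L=\log(2dB_\star KT/\delta).$$
*On the same event, the algorithm uses $O(d\bar L^2)$ deterministic stationary policies and $O(n^2Ad^2\bar L)$ arithmetic operations, where $n$ is the number of steps taken.*

Up to logarithms, this matches Theorem 1 for $K\ge d^6$. The additive term is also free of polynomial dependence on the hitting time and on $1/c_{\min}$.

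## 5 Algorithm for Best-Policy Identification

Low regret does not make the policies played safe to return, since a stationary policy may loop forever on states that training never reached. We therefore give the output a way to leave such states.

**Definition.** An *escape routine of cost $J$* is a known proper policy whose expected cost from every state is at most the known number $J$.

> **Algorithm 2.** Set $\eta=\epsilon/(2\bar T)$. For $B=1,2,4,\dots$:
>
> 1. Run Phase$(B,K,\delta/(6B))$, where $K$ is the least power of two with $K\ge8ML(\beta+J)/\epsilon$. Here $M,L,\beta$ are evaluated at that $K$. On overflow, move to the next $B$.
> 2. Call an episode *quiet* if it starts at $s_{\rm init}$ and is completed inside one epoch with $\ell$ still below $1$. Take $(Q,\pi,b)$ from an epoch with the most quiet episodes.
> 3. Let $p(s)=1$ if $\min_aQ(s,a)>B$, and $p(s)=b(s,\pi(s))\le1$ otherwise. Return the policy that, at each state $s$, hands over to the escape routine with probability $p(s)$ and otherwise plays $\pi(s)$.

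**Theorem 5.** *For $\epsilon\in(0,1]$, Algorithm 2 is $(\epsilon,\delta)$-correct with sample complexity*
$$\tilde O\left(T\Big(\frac{d^2B_\star^2}{\epsilon^2}+\frac{d^4B_\star+dJ}{\epsilon}\Big)\right).$$

An additional terminal action of cost $J\ge B_\star$, in the manner of Chen et al. (2023), is an escape routine. With it the output is stationary. Such an action is not needed, because Algorithm 1 can take its place.

**Lemma 6.** *Given any $\bar B\ge B_\star$, there is an escape routine of cost $\tilde O(d^4\bar B)$.*

**Corollary 7.** *Given any $\bar B\ge B_\star$, BPI in linear SSP has sample complexity*
$$\tilde O\left(\frac{Td^2B_\star^2}{\epsilon^2}+\frac{Td^5\bar B}{\epsilon}\right),$$
*with no terminal action, reset action or communication assumption.*

The proofs are in Appendix D. The leading term matches Theorem 1, so a generative model does not improve the minimax rate.

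Taking $d=SA$ gives a polynomial bound for tabular BPI. This is consistent with the exponential lower bound of Chen et al. (2023), whose proof treats outputs that choose actions from the current state alone. Our output uses memory, but only after a hand-over that has probability at most $\epsilon/J$.

## 6 Conclusion

We determined the leading terms of the minimax regret and of the BPI sample complexity in linear SSP, up to logarithms, and attained both in polynomial time. We do not claim that the lower-order terms are optimal. As usual for linear models, the lower bounds use exponentially many actions, and special feature maps such as the tabular one admit better rates. It remains to be seen whether the slot construction also gives optimal rates for average-reward linear MDPs.

## Appendix A. Related Work

The closest works are Vial et al. (2022) and Chen et al. (2022). The former reduces $\sqrt K$ regret with stationary policies to computing optimistic approximate fixed points. Our planning step computes an object with the same role in polynomial time.

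Minimax rates are known for tabular SSP, recently also by posterior sampling (Xu et al., 2026). They are also known for linear *mixture* SSP (Di et al., 2023), a different model in which the whole kernel has $d$ unknown parameters. For finite-horizon linear MDPs, He et al. (2023) and Agarwal et al. (2023) reach the minimax rate by estimating variances, with additive terms polynomial in the horizon. Zhang et al. (2024) obtain horizon-free regret in the time-homogeneous case, with an inefficient algorithm and a higher power of $d$.

We borrow several ideas.

- Lewis weights are studied by Cohen and Peng (2015), and online by Woodruff and Yasuda (2023). Related uncertainty weights appear in He et al. (2022) and Zhou and Gu (2022).
- Lemma 9 is close to an inequality of Zhao et al. (2023), and we prove it by the method of Pinelis (1994).
- Splitting off a fixed reference value goes back to Azar et al. (2017). He et al. (2023) combine this split with monotone estimates.
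- Rare switching follows Abbasi-Yadkori et al. (2011), and telescoping squared values is standard in SSP (Tarbouriech et al., 2021).
- The slot schedule is inspired by the logarithmic method of Bentley and Saxe (1980).
- Chen and Luo (2021) use a regret minimizer as a fallback for reaching the goal.

## Appendix B. Omitted Details in Section 3

**The instances.** Let $m=d-1$, $\kappa\in(0,1/2]$ and $u\in\{\pm1\}^m$. There is one state $s$, and the actions are $a\in\{\pm1\}^m$. Each action costs $c_{\min}=B/T_0$ and reaches the goal with probability
$$p_u(a)=\frac{1+\kappa\langle a,u\rangle/m}{T_0}\in\Big[\frac1{2T_0},\frac3{2T_0}\Big].$$
Assumption 1 holds with
$$\phi=\frac{(1,a/\sqrt m)}{\sqrt2},\quad\theta=\Big(\frac{\sqrt2B}{T_0},0\Big),\quad\mu(g)=\frac{\sqrt2}{T_0}\Big(1,\frac{\kappa u}{\sqrt m}\Big),\quad\mu(s)=(\sqrt2,0)-\mu(g).$$
Here $B_\star=B/(1+\kappa)$ and $T=T_\star=T_0/(1+\kappa)$. Let $h(a,u)$ be the fraction of coordinates where $a$ and $u$ differ. The suboptimality gap of $a$ is
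$$\mathrm{gap}(a)=B_\star\big(p_u(u)-p_u(a)\big)\ge\frac{4B\kappa}{3T_0}h(a,u).$$

Draw $u$ uniformly. Flipping one coordinate changes $p_u(a)$ by $2\kappa/(mT_0)$, so the KL divergence per sample is at most $16\kappa^2/(m^2T_0)$. After at most $n_0=m^2T_0/(800\kappa^2)$ adaptive samples, Pinsker's inequality bounds the total variation distance by $1/10$. Hence every guess $\hat a$ based on those samples satisfies
$$\mathbb E\,h(\hat a,u)\ge0.45.\tag{1}$$

**Regret.** Take $\kappa=m/(10\sqrt K)$, so that $n_0=KT_0/8$. Continue the learner arbitrarily after episode $K$. By Markov's inequality, $K$ episodes finish within $n_0$ steps with probability at most $3/16$.

The expected regret is the expected sum of gaps over the $K$ episodes. By (1), it is at least
$$\lfloor n_0\rfloor\cdot\frac{4B\kappa}{3T_0}\Big(0.45-\frac3{16}\Big)=\Omega(dB\sqrt K).$$

**Identification.** Take $\kappa=9\epsilon/B$. Any policy amounts to a random sequence $a_1,a_2,\dots$ played until the goal is reached. Let $\hat a=a_j$, where $j$ is independent and geometric with parameter $3/(2T_0)$. Then
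$$V^\pi(s)-V^\star(s)\ge\sum_{t\ge1}\Big(1-\frac3{2T_0}\Big)^{t-1}\mathbb E\,\mathrm{gap}(a_t)\ge8\epsilon\,\mathbb E\,h(\hat a,u).$$
An $(\epsilon,1/4)$-correct algorithm using at most $n_0$ samples on every instance would thus give a guess with $\mathbb Eh\le1/8+1/4$. This contradicts (1), and $n_0=\Omega(T_0d^2B^2/\epsilon^2)$. ∎

## Appendix C. Omitted Details in Section 4

In this appendix, $\lesssim$ hides absolute constants that do not depend on $C_0$.

### C.1 The weights

**Lemma 8.** *For $\tau\le t$ we have $\|x_\tau\|_{\Lambda_t^{-1}}\le1$. A phase has at most $M$ epochs, and the values $b(s_\tau,a_\tau)$ sum to at most $2$ in each.*

*Proof.* The first claim follows from $\Lambda_t\succeq\Lambda_{\tau-1}$. The last follows from $b\le1$.

Since $\omega_t\ge\|\phi_t\|/\sqrt{\|\Lambda_{t-1}\|}$, we have $\|\Lambda_t\|\le\|\Lambda_{t-1}\|+\sqrt{\|\Lambda_{t-1}\|}$. Hence $\sqrt{\|\Lambda_t\|}\le1+t/2$, and $\det\Lambda_t\le4^{dL}$ for $t\le N$. Also $\det\Lambda_t=(1+\omega_t)\det\Lambda_{t-1}$.

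Consider an epoch that starts with matrix $\Lambda$ and ends with $\ell\ge1$. If the determinant does not double, then $\Lambda_\tau\preceq2\Lambda$ throughout, and so $\sum\omega_\tau\ge\ell/\sqrt2$. In either case the determinant grows by a factor of at least $3/2$. There are therefore at most $3.42\,dL$ such epochs, and at most one other. ∎

### C.2 Concentration

Let $f=(f_\tau)$ be a sequence of functions on $\mathcal S_+$, possibly constant in $\tau$. Define
$$\xi_\tau(f)=f_\tau(s'_\tau)-P_\tau f_\tau,\qquad\Sigma_t(f)=\sum_{\tau\le t}\mathbb V(P_\tau,f_\tau),$$
$$E_t(f)=\max\Big\{\Big|\sum_{\tau\le t}\xi_\tau(f)\Big|,\ \Big\|\sum_{\tau\le t}x_\tau\xi_\tau(f)\Big\|_{\Lambda_t^{-1}}\Big\}.$$

**Lemma 9.** *Suppose that $|f_\tau|\le h$ and that $f_\tau$ is determined before $s'_\tau$ is drawn. For $\iota\ge1$, with probability at least $1-4Le^{-\iota}$,*
$$E_t(f)\le3\sqrt{\iota\Sigma_t(f)}+4h\iota\qquad\text{for all }t\le N.$$

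*Proof.* The Hessian of $F(y)=\cosh\|y\|$ is at most $F(y)I$. For $\|v\|\le1/2$, Taylor's theorem therefore gives
$$F(y+v)\le F(y)+\nabla F(y)^\top v+\|v\|^2F(y).$$

Fix $0<\lambda\le1/(4h)$, and put
$$y_t=\lambda\Lambda_t^{-1/2}\sum_{\tau\le t}x_\tau\xi_\tau,\qquad v_t=\lambda\Lambda_{t-1}^{-1/2}x_t\xi_t.$$
Since $\Lambda_t\succeq\Lambda_{t-1}$, we have $\|y_t\|\le\|y_{t-1}+v_t\|$. The vector $v_t$ has conditional mean zero and length $\lambda|\xi_t|\le1/2$. Thus $F(y_t)e^{-\lambda^2\Sigma_t}$ is a supermartingale starting at $1$.

By Ville's inequality, with probability at least $1-2e^{-\iota}$ we have $\|y_t\|/\lambda\le\lambda\Sigma_t+\iota/\lambda$ for all $t$. The same argument with $x_\tau=\Lambda_\tau=1$ handles the scalar sum.

Take a union bound over $\lambda=2^{-j}/(4h)$ for $0\le j<L$. Since $\Sigma_t\le Nh^2$, either $\sqrt{\iota/\Sigma_t}\ge1/(4h)$, or some grid value lies within a factor two below $\sqrt{\iota/\Sigma_t}$. Both cases give the claim. ∎

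**Covering.** Let $\mathcal V$ be the class of functions with $V(g)=0$ and
$$V(s)=\min\Big\{B,\ \min_a\max\Big\{0,\ \max_{r<L}\big(\phi(s,a)^\top w_r-\|\phi(s,a)\|_{\Gamma_r}\big)\Big\}\Big\},$$
where $\|w_r\|\le3BN$ and $0\preceq\Gamma_r\preceq\beta^2I$. By Lemma 8, $\|\hat w_t(V)\|\le\|\hat w_t(V)\|_{\Lambda_t}\le3Bt$. So every value function held by the algorithm lies in $\mathcal V$.

Moving each $w_r$ by $1/(2N)$ and each $\Gamma_r$ by $1/(4N^2)$ changes $V$ by at most $1/N$. There are $L(d+d^2)$ parameters, each of size $2^{O(L)}$. Hence $\mathcal V$ has a $1/N$-net in supremum norm whose logarithmic size is $\lesssim d^2L^2$.

For $f=U-V$, replacing $V$ by its neighbor in the net changes $E_t(f)$ by at most $2$, $E_t(f^2)$ by at most $4B$, and $\sqrt{\Sigma_t(f)}$ by at most $1$. Also $\mathbb V(P,f^2)\le4B^2\mathbb V(P,f)$ whenever $|f|\le B$.

Lemma 9 thus yields an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t\le N$,
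$$E_t(f)+E_t(f^2)/B\lesssim\sqrt{\iota_f\Sigma_t(f)}+B\iota_f\tag{2}$$
in each of the following cases:

- $f=U$, with $\iota_f=L$;
- $f=V_\bullet=(V_\tau)$, the sequence of value functions used for acting, with $\iota_f=L$;
- $f=U-V$ for any $V\in\mathcal V$, with $\iota_f=d^2L^2$.

**Lemma 10.** *On $\mathcal E$, let $f$ be one of these sequences. Suppose that it is nonnegative and consists of at most $m$ constant stretches. Then*
$$\Sigma_t(f)\lesssim B\sum_{\tau\le t}\big(f_\tau(s_\tau)-P_\tau f_\tau\big)_++B^2(m+\iota_f).$$

*Proof.* Write
$$\mathbb V(P_\tau,f_\tau)=-\xi_\tau(f^2)+\big[f_\tau(s'_\tau)^2-f_\tau(s_\tau)^2\big]+\big[f_\tau(s_\tau)^2-(P_\tau f_\tau)^2\big].$$
The first terms sum to $\lesssim B\sqrt{\iota_f\Sigma_t(f)}+B^2\iota_f$ by (2). The second terms sum to at most $B^2$ on each stretch, since $s'_\tau\in\{s_{\tau+1},g\}$ and $f_\tau(g)=0$. The third term is at most $2B(f_\tau(s_\tau)-P_\tau f_\tau)_+$. Solving for $\Sigma_t(f)$ completes the proof. ∎

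### C.3 Proof of Lemma 2

Let $b_j$ be the function $b$ used in backup $j$. These functions are nonincreasing in $j$. Accuracy and Cauchy–Schwarz give
$$\mathcal TV^{(j-1)}-2(L-r_j)\alpha b_j\ \le\ q_j\ \le\ \mathcal TV^{(j-1)}-2(L-r_j-1)\alpha b_j.\tag{3}$$

The claims hold for $i=0$. Suppose that they hold for $i-1$. For $j<j'\le i$ with $r_j<r_{j'}$, we have $V^{(j-1)}\le V^{(j'-1)}$, $b_j\ge b_{j'}$ and $L-r_j-1\ge L-r_{j'}$. So (3) gives
$$q_j\le q_{j'}.\tag{4}$$

Put $r=r_i$. Backup $i$ erases either an initial zero function or $q_j$ with $j=i-2^{r+1}$. In the second case let $j'=i-2^r$. This is a multiple of $2^{r+1}$, so $r_{j'}>r$. Every backup in $(j',i]$ writes to a slot numbered at most $r$, so $q_{j'}$ is still stored. By (4), it dominates the erased function.

Hence $Q^{(i)}=\max\{Q^{(i-1)},q_i\}$ and $V^{(i)}\ge V^{(i-1)}$. By (3), $Q^{(i)}\le\mathcal TV^{(i-1)}$, which is at most both $\mathcal TV^{(i)}$ and $\mathcal TU$. The latter bound gives $V^{(i)}\le U$. ∎

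### C.4 Proof of Proposition 3

Work on $\mathcal E$ and put $\Delta=\beta M=12dL^2\alpha$. Note that $\Delta\ge B\sqrt{KL}+Bd^4L^6$.

List chronologically the pairs $(t,V)$ such that planning occurs at time $t$ and $V$ is held during it, including the first and last such $V$. We show by induction that all are accurate. Fix a pair $(t,V)$ and assume that the earlier ones are accurate. Lemma 2 then applies to all functions held so far, including $V$.

**Step 1: residuals of earlier epochs.** Suppose that an earlier planning step, at time $t'$, ended with backup $i$. By Lemma 8 and the stopping rule,
$$\|\hat w_{t'}(V^{(i)})-\hat w_{t'}(V^{(i-1)})\|_{\Lambda_{t'}}\le\alpha.$$
Since $(t',V^{(i)})$ is accurate,
$$\mathcal TV^{(i)}\le\phi^\top\hat w_{t'}(V^{(i-1)})+2\alpha b_i\le q_i+(2L+1)\alpha b_i\le Q^{(i)}+\beta b_i.\tag{5}$$

**Step 2: the cost so far.** Define
$$\tilde C_t=\sum_{\tau\le t}\tilde c_\tau,\qquad G_t=\tilde C_t-\sum_{k:\tau_k\le t}V_{\tau_k}(s_{\tau_k}).$$
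An executed step has no overflow, so $V_\tau(s_\tau)$ equals the $Q$-value of the action played. With $b$ taken from the epoch of $\tau$, (5) gives
$$\tilde c_\tau\le V_\tau(s_\tau)-V_\tau(s'_\tau)+\xi_\tau(V_\bullet)+\beta b(s_\tau,a_\tau).$$
Telescope over maximal stretches that lie in one episode and one epoch. By Lemma 8,
$$G_t\le BM+2\Delta+E_t(V_\bullet).$$

Lemma 2 gives $V_\tau(s_\tau)-P_\tau V_\tau\le\tilde c_\tau$. Lemma 10 and (2) then give $E_t(V_\bullet)\lesssim\sqrt{LB\tilde C_t}+\Delta$. Together with $\tilde C_t\le BK+G_t$, this yields
$$\tilde C_t\lesssim BK+\Delta,\qquad G_t\lesssim\Delta.\tag{6}$$

**Step 3: the noise of $U$.** We have $U(s_\tau)-P_\tau U\le\tilde c_\tau$. By Lemma 10, (6) and (2),
$$E_t(U)\lesssim B\sqrt{KL}+\sqrt{LB\Delta}\lesssim\Delta.\tag{7}$$

**Step 4: the noise of $f=U-V$.** By Lemma 2, $f\ge0$. Using $U(s_\tau)-P_\tau U\le\tilde c_\tau$ again,
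$$f(s_\tau)-P_\tau f\le\tilde c_\tau+P_\tau V-V(s_\tau).$$
The right side is nonnegative by Lemma 2, so it also bounds the positive part of the left side. Summing and telescoping,
$$\sum_{\tau\le t}\big(f(s_\tau)-P_\tau f\big)_+\le\tilde C_t-\sum_{k:\tau_k\le t}V(s_{\tau_k})+B+E_t(U)+E_t(f).$$

Monotonicity gives $V\ge V_{\tau_k}$, so the first two terms together are at most $G_t$. By (6), (7), Lemma 10 and (2),
$$\Sigma_t(f)\lesssim B\Delta+BdL\sqrt{\Sigma_t(f)}.$$
Since $Bd^2L^2\le\Delta$, we conclude that $\Sigma_t(f)\lesssim B\Delta$ and $E_t(f)\lesssim dL\sqrt{B\Delta}$.

**Step 5: accuracy.** From $\sum_{\tau\le t}x_\tau\phi_\tau^\top=\Lambda_t-I$ we get
$$\Lambda_t\big(\hat w_t(V)-w(V)\big)=\sum_{\tau\le t}x_\tau\xi_\tau(V)-w(V).$$
As $\|w(V)\|\le3B\sqrt d$, it follows that
$$\|\hat w_t(V)-w(V)\|_{\Lambda_t}\le3B\sqrt d+E_t(U)+E_t(f)\lesssim B\sqrt{KL}+\sqrt{Bd^3L^4\alpha}\le\frac{\alpha}{C_0}+\frac{\alpha}{\sqrt{C_0}}.$$
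For large enough $C_0$, the error is at most $\alpha$. This closes the induction. In particular, (5) holds in every epoch and (6) holds at every time.

**Step 6: the remaining claims.** By (6), $t\le\tilde C_t/\underline c\lesssim C_0BKd^4L^6/\underline c$, so $t<N$ for large $C_0$.

Consider the backups performed by time $t$. Each one that does not end a planning step raises $\sum_{\tau\le t}V(s'_\tau)$ by more than $\alpha\ge B$. This sum never decreases and is at most $tB$. There are at most $t+1$ planning steps, so there are at most $2t+1<2^L$ backups. Thus the phase does not abort.

Since $W(s)=\mathcal TW(s,\pi^\star(s))$, induction along the iteration defining $U$ gives $U\le W$. Therefore
$$\min_aQ(s,a)\le\mathcal TU(s,\pi^\star(s))\le W(s).$$
With (5), this proves (a). Part (b) follows from (6) and $V_{\tau_k}\le\min\{B,W\}$. ∎

### C.5 Proof of Theorem 4

Apply Proposition 3 to each phase, conditionally on its past. The failure probabilities sum to at most $\delta$.

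We have $W\le V^\star+1/K\le2B_\star$. By (a), an overflow implies $B<2B_\star$, so every phase has $B<4B_\star$. In (b), bound the term for the first episode of each phase by $B$. All other episodes start at $s_{\rm init}$. The total cost is therefore at most
$$KW(s_{\rm init})+\sum_B(B+C_1\beta M).$$
Here $KW(s_{\rm init})\le KV^\star(s_{\rm init})+1$. Since $1/\underline c\le KT$, every phase has $L=O(\bar L)$. Summing over the doubling values of $B$ gives the regret bound.

Each epoch uses one stationary policy. A backup evaluates $V$ at no more than $n$ stored states, at a cost of $O(ALd^2)$ each. The bound on the number of backups then gives the running time. ∎

## Appendix D. Omitted Details in Section 5

### D.1 Proof of Theorem 5

Each phase uses three events, each failing with probability at most $\delta_B=\delta/(6B)$. These probabilities sum to at most $\delta$. The first event is that of Proposition 3. Since $W\le V^\star+\epsilon/2$, every phase again has $B<4B_\star$. The choice of $K$ gives
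$$\beta M\le\epsilon K,\qquad K=\tilde O\Big(\frac{d^2B^2}{\epsilon^2}+\frac{d^4B+dJ}{\epsilon}\Big).$$

**The hand-over probability.** Fix an epoch and condition on its start, which fixes $\pi$ and $p$. For a complete, possibly infinite, rollout of $\pi$ from $s_{\rm init}$, let $Y=\min\{1,\sum_jp(s_j)\}$.

Generate the epoch's episodes from $s_{\rm init}$ using independent rollouts, cut off when the epoch ends. If the epoch has at least $m=\lceil K/(2M)\rceil$ quiet episodes, then $Y_1+\dots+Y_m<1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, this has probability at most $e^{1-m\mathbb EY/2}$.

Take a union bound over the $M$ epochs. With probability at least $1-\delta_B$, every epoch with at least $m$ quiet episodes has
$$\mathbb EY\le2L/m\le4ML/K.$$

In the final phase, at most $M+1$ of the $K$ episodes are not quiet. The selected epoch therefore has at least $m$ quiet episodes. The probability $\rho$ that the output hands over satisfies
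$$\rho=\mathbb E\Big[1-\prod_j\big(1-p(s_j)\big)\Big]\le\mathbb EY\le\frac{\epsilon}{2(\beta+J)}.$$

**The value of the output.** Since $p>0$ on the finite state space, the stage before hand-over has finite expected length. Hence $\hat\pi$ is proper.

By Proposition 3(a), whenever $\hat\pi$ plays $\pi(s)$,
$$c(s,\pi(s))\le V(s)-P_{s,\pi(s)}V+\beta p(s).$$
The expected sum of $p$ over the states visited in this stage equals $\rho$. Telescoping and adding the escape cost gives
$$V^{\hat\pi}(s_{\rm init})\le V(s_{\rm init})+(\beta+J)\rho\le V^\star(s_{\rm init})+\epsilon.$$

**The number of samples.** Consider a phase with $n$ steps. By Proposition 3(b), its perturbed cost is $O(B_\star K)$. If $c_{\min}>0$, then $n=O(KB_\star/c_{\min})$.

Now suppose that $\bar T<\infty$, and write $c_\tau=\tilde c_\tau-\eta$. We have $V^\star(s_\tau)-P_\tau V^\star\le c_\tau$. Apply Lemma 9 and the proof of Lemma 10 to the fixed function $V^\star$, with $B_\star$ in place of $B$. With probability at least $1-\delta_B$, this gives $E_n(V^\star)=O(B_\star L\sqrt K)$. Telescoping then yields
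$$\sum_{\tau\le n}c_\tau\ge\sum_{k:\tau_k\le n}V^\star(s_{\tau_k})-O(B_\star L\sqrt K).$$
Subtracting this from Proposition 3(b),
$$\eta n\le\eta T_\star K+O\big(\epsilon K+B_\star L\sqrt K\big).$$
Since $\eta=\epsilon/(2\bar T)$, we get $n=O\big(\bar T(K+B_\star^2L^2/\epsilon^2)\big)$. Take the better of the two bounds on $n$ and sum over the phases. ∎

### D.2 Proof of Lemma 6 and Corollary 7

Use the same $\eta$ as Algorithm 2. From the current state, run Phase$(\bar B+1,1,1/2)$ with no data. Stop it if it halts or aborts, or if its perturbed cost exceeds
$$J_0=\bar B+1+C_1\beta M=\tilde O(d^4\bar B).$$
Repeat until the goal is reached.

Since $W\le\bar B+1$, no overflow occurs on the event of Proposition 3. Each attempt therefore reaches the goal with conditional probability at least $1/2$, wherever it starts. Each attempt has bounded length and costs at most $J_0+2$. The routine is thus proper, with expected cost at most $2(J_0+2)$.

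Substituting this value of $J$ in Theorem 5 proves Corollary 7. ∎
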